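# Tight learning bounds for data-driven projections in linear and quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with $n$ variables and $m$ constraints can be solved approximately by restricting it to a $k$-dimensional subspace learned from past instances. Sakaue and Oki showed that the pseudo-dimension of this method lies between $\Omega(nk)$ and $\tilde O(nk^2)$, and asked for the gap to be closed. We prove that it is $\Theta(nk^2\log(m/k))$ whenever $k\ge2$, $n\ge2k$ and $m\ge8k$. We also show that $\Theta(nk^2\log(m/k)/\varepsilon^2)$ instances are necessary and sufficient to learn an $\varepsilon$-optimal subspace. The lower bound holds for every learning algorithm, and at a fixed small accuracy it persists if the algorithm may use a small constant fraction of additional dimensions. The same rates hold for convex quadratic programs. Finally, we determine how the fat-shattering dimension depends on the conditioning of the instances.

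## 1 Introduction

Many applications require the repeated solution of large and similar linear programs. One way to save time is to substitute $x=Py$, where $P$ is an $n\times k$ matrix, and to solve the smaller program in $y$. Random projections for linear programming were studied by Vu et al. (2018). Sakaue & Oki (2024) proposed to learn $P$ from past instances, in the framework of data-driven algorithm design (Gupta & Roughgarden, 2017).

The basic statistical question is how many instances are needed. Sakaue & Oki (2024) bound the pseudo-dimension of the resulting objective values by $\tilde O(nk^2)$. They prove a lower bound of $\Omega(nk)$, and leave the factor $k$ as an open problem (Section 4.2 therein). Nguyen & Nguyen (2025) extend the method and its analysis to convex quadratic programs. Related questions have been studied for learned sketching matrices (Bartlett et al., 2022) and for decision-sufficient representations of linear programs (Ye et al., 2026).

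Since $P$ has $nk$ entries, one might expect the lower bound to be the right one. We show that the additional factor $k$ is necessary, and we determine the logarithmic factor as well. A lower bound on the pseudo-dimension does not rule out an algorithm that learns from fewer instances. We therefore prove a separate lower bound for all algorithms, which gives the minimax rate up to absolute constants.

The proofs draw on several earlier ideas. The upper bound counts sign patterns of polynomials, as in Goldberg & Jerrum (1995) and Sakaue & Oki (2024). The lower bounds store many bits in one real parameter, as is done for neural networks by Bartlett et al. (1998). We read these bits with a polyhedron that has few facets but a planar shadow with exponentially many vertices. Such polyhedra are well known (Amenta & Ziegler, 1999; Ben-Tal & Nemirovski, 2001). We need one whose contact with a parabola can be prescribed digit by digit, and our recursion is related to the approximation of the square function by Yarotsky (2017). Additional dimensions are handled with the subspace designs of Guruswami & Kopparty (2016).

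Section 2 describes the learning problem, Section 3 states and discusses the bounds, and Section 4 concludes. All proofs are in the appendix.

## 2 Method

An *instance* is a tuple $\pi=(Q,c,A,b)$, where $Q\in\mathbb R^{n\times n}$ is positive semidefinite, $c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. It is *linear* if $Q=0$. For a matrix $P$ with $n$ rows, let
$$
u(P,\pi)=\max\Big\{\langle c,x\rangle-\tfrac12\langle x,Qx\rangle:\ Ax\le b,\ x\in\operatorname{range}P\Big\}.
$$
Given training instances $\pi_1,\dots,\pi_N$, the method solves
$$
\sup_{P\in\mathbb R^{n\times k}}\ \frac1N\sum_{i=1}^N u(P,\pi_i)\tag{1}
$$
to within $1/N$. We use the following conventions.

- As in Sakaue & Oki (2024), the origin is feasible and the optimal values are bounded. Thus $b\ge0$, and after scaling the optimum over all of $\mathbb R^n$ is at most $1$. The maximum defining $u$ is then attained (Frank & Wolfe, 1956) and lies in $[0,1]$.

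- The training instances are drawn independently from an unknown distribution $\mathcal D$. We write $U_{\mathcal D}(P)=\mathbb E_{\pi\sim\mathcal D}\,u(P,\pi)$. The *excess loss* of a matrix $\hat P$ is
$$
\mathcal E_{\mathcal D}(\hat P)=\sup_{P\in\mathbb R^{n\times k}}U_{\mathcal D}(P)-U_{\mathcal D}(\hat P).
$$

- The function class of interest is $\mathcal U=\{u(P,\cdot):P\in\mathbb R^{n\times k}\}$. Its pseudo-dimension and fat-shattering dimension are denoted by $\operatorname{pdim}$ and $\operatorname{fat}_\gamma$. The definitions are recalled in Section A.1.

Throughout the paper we assume
$$
k\ge2,\qquad n\ge2k,\qquad m\ge8k,
$$
and we put
$$
d=nk^2\log_2(m/k).
$$
The letter $C$ denotes an absolute constant, which may change from line to line.

## 3 Learning bounds

We first determine the pseudo-dimension and then the optimal excess loss. We end with the case of well-conditioned instances.

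### 3.1 Pseudo-dimension

**Theorem 1.** *On the set of linear instances, and also on the set of all instances,*
$$
\frac{d}{1400}\ \le\ \operatorname{fat}_{1/2}(\mathcal U)\ \le\ \operatorname{pdim}(\mathcal U)\ \le\ Cd .
$$

We make three comments on this result.

1. It answers the question of Sakaue & Oki (2024). The pseudo-dimension exceeds the number of parameters by a factor of order $k\log(m/k)$.

2. The lower bound holds at the largest possible scale, since every value on the shattered instances is $0$ or $1$. Tolerating small errors in the objective therefore does not reduce the complexity.

3. The shattered instances are sparse and have small coefficients. Each constraint involves at most five variables, with integer coefficients of absolute value at most $(m/k)^4$. Coefficients bounded by $512$ already give a lower bound of order $nk^2$.

The proof is in Section B.1. Two entries of $P$ hold a point $(\theta,\theta^2)$ of a parabola. An instance selects these entries and uses $O(k)$ further coordinates to verify one bit of $\theta$.

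### 3.2 Excess loss

For the lower bounds we allow any algorithm, randomized or not, and we let it return $k+t$ columns while it competes with $k$ columns.

**Theorem 2.** *(i) For every $\mathcal D$, the output $\hat P$ of method (1) satisfies*
$$
\mathbb E\,\mathcal E_{\mathcal D}(\hat P)\le C\min\big\{1,\sqrt{d/N}\big\}.
$$

*(ii) Let $t$ be an integer with $0\le t\le k/120$. For every $N$ and every algorithm returning $\hat P\in\mathbb R^{n\times(k+t)}$, there is a distribution $\mathcal D$ on linear instances such that*
$$
\mathbb E\,\mathcal E_{\mathcal D}(\hat P)\ \ge\ \frac1{30}\min\Big\{1,\sqrt{\frac{d}{1400N}}\Big\}-\frac{2t}{k}.
$$

*(iii) In the setting of (ii) there is also a distribution $\mathcal D$ on linear instances such that one $k$-dimensional subspace contains an optimal solution of almost every instance, and yet*
$$
\mathbb E\,\mathcal E_{\mathcal D}(\hat P)\ \ge\ \frac1{20}\min\Big\{1,\frac{d}{1400N}\Big\}.
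$$

The theorem has the following consequences.

1. For $t=0$ the bounds in (i) and (ii) match. The number of instances needed for expected excess loss $\varepsilon<1/30$ is of order $nk^2\log(m/k)/\varepsilon^2$, and method (1) attains it.

2. Part (ii) does not follow from Theorem 1. There are no labels in this problem, and a larger value of $u$ is always better. On the shattered set of Theorem 1, a single matrix is optimal for all instances at once, so no data are needed to find it.

3. Part (iii) shows that order $d/\varepsilon$ instances are needed even if a perfect subspace exists and the algorithm has $\lfloor k/120\rfloor$ spare columns. This is tight up to a factor $\log(1/\varepsilon)$. Indeed, the sets of instances solved exactly by the various $P$ form a class of VC dimension at most $\operatorname{pdim}(\mathcal U)$, so the bound of Blumer et al. (1989) applies to any $P$ that solves the training instances exactly.

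The proof is in Section B.2. The main difficulty is that an algorithm could store a point above the parabola and so pass the tests for both values of a bit. No convex constraint can exclude such points. We exclude them with additional instances which use the products between entries of $P$ and coordinates of $y$.

### 3.3 Connection to conditioning

Call a linear instance *$\kappa$-conditioned* if, for some $\rho>0$, its feasible region contains the Euclidean ball of radius $\rho$ about the origin and lies in the concentric ball of radius $\kappa\rho$. Let $\mathcal U_\kappa$ be the restriction of $\mathcal U$ to these instances, and put
$$
d_\kappa=nk\,\min\{\log_2\kappa,\ k\log_2(m/k)\}.
$$

**Theorem 3.** *Let $m\ge4n$ and $\kappa\ge\max\{n^4,2^{36}\}$. Then*
$$
d_\kappa/C\ \le\ \operatorname{fat}_{1/4}(\mathcal U_\kappa)\ \le\ Cd_\kappa .
$$
*If $\mathcal D$ is supported on $\kappa$-conditioned instances, then method (1) has expected excess loss at most $C\sqrt{d_\kappa/N}$.*

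For polynomially large $\kappa$, the number of parameters thus gives the right fat-shattering dimension up to a logarithm. The dimension then grows in proportion to $\log\kappa$ until it reaches the value in Theorem 1. In particular, that value is attained on bounded programs with a strictly feasible origin. The proof is in Section B.3.

## 4 Summary

We have determined the pseudo-dimension and the minimax excess loss of learned projections for linear and convex quadratic programs, up to absolute constants. Both are governed by $nk^2\log(m/k)$. The factor beyond the number of parameters measures how many bits of a parameter a small linear program can inspect, and a bound on the conditioning limits this number.

Two questions remain. Our lower bound allows only a small fraction of additional columns, and we do not know whether a large constant multiple of $k$ columns reduces the sample complexity. Also, the lower bound in Theorem 3 concerns the fat-shattering dimension. We have not determined the minimax excess loss for every $\kappa$.

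# Appendix

Section A collects the auxiliary results. Section B proves Theorems 1, 2 and 3.

## A Notation and tools

Since $u(P,\pi)$ depends only on $V=\operatorname{range}P$, we also write $u(V,\pi)$ and $U_{\mathcal D}(V)$.

### A.1 Dimensions and sign patterns

Points $\pi_1,\dots,\pi_M$ are *shattered* by a class $\mathcal F$ if there are thresholds $r_i$ such that the vector $(\mathbf 1[f(\pi_i)\ge r_i])_i$ takes all $2^M$ values as $f$ ranges over $\mathcal F$. They are *$\gamma$-shattered* if there are thresholds $r_i$ such that, for every $\sigma\in\{\pm1\}^M$, some $f\in\mathcal F$ satisfies $\sigma_i(f(\pi_i)-r_i)\ge\gamma$ for all $i$. The largest sizes of such sets are $\operatorname{pdim}(\mathcal F)$ and $\operatorname{fat}_\gamma(\mathcal F)$. Clearly $\operatorname{fat}_\gamma\le\operatorname{pdim}$ for $\gamma>0$.

We use two standard results.

**Theorem 4** (Warren, 1968; Goldberg & Jerrum, 1995). *If $s\ge v$, then $s$ polynomials of degree at most $\Delta$ in $v$ real variables take at most $(8e\Delta s/v)^v$ sign patterns in $\{-,0,+\}^s$.*

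**Theorem 5** (see van der Vaart & Wellner, 1996, Section 2.14). *Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that its $L_2$ covering numbers at every scale $\varepsilon\in(0,1)$, for every probability measure, are at most $(a/\varepsilon)^v$, where $a\ge e$ and $v\ge1$. Then for an i.i.d. sample*
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N f(\pi_i)-\mathbb Ef\Big|\le C\sqrt{\frac{v\ln a}{N}} .
$$

By Haussler (1995), the hypothesis holds with an absolute constant $a$ and $v=2\operatorname{pdim}(\mathcal F)$ whenever $\operatorname{pdim}(\mathcal F)\ge1$.

**Lemma 6.** *For matrices of a fixed size, the signs of the minors of $(G\,|\,g)$ determine whether $Gv\le g$ has a solution.*

*Proof.* The signs determine the rank $r$ of $G$. If $r=0$, the system is solvable exactly when $g\ge0$.

Otherwise, restricting to $r$ independent columns does not affect solvability, and the restricted polyhedron has a vertex if it is nonempty. So the system is solvable exactly when, for some nonsingular $r\times r$ submatrix $G_{XY}$, the point with $v_Y=G_{XY}^{-1}g_X$ and all other coordinates zero is a solution. The slack of this point in a row $i\notin X$ is
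$$
\det\begin{pmatrix}G_{XY}&g_X\\ G_{iY}&g_i\end{pmatrix}\Big/\det G_{XY},
$$
whose sign is determined by the signs of the minors. ∎

### A.2 Polyhedra touching a parabola

Let $B\ge2$ and $J\ge1$ be integers, and put $R=4B$. Given nonempty digit sets $T_0,\dots,T_{J-1}\subseteq\{0,\dots,B-1\}$, let
$$
\Theta=\Big\{\sum_{s=0}^{J-1}a_sR^{-s}:\ a_s\in T_s\Big\}.
$$
Numbers of this form lie in $[0,B]$ and determine their digits.

We define a linear system in the variables $(\varphi_s,\psi_s)$, $0\le s<J$. Put $\varphi_J=\psi_J=0$ and
$$
\delta_s=\varphi_s-\varphi_{s+1}/R,\qquad \xi_s=\varphi_s+\varphi_{s+1}/R .
$$
For $a\in T_s$ let $a^-$ be its predecessor in $T_s$, or $a-1$ if it has none. For every $s$ the system contains the inequalities
$$
\min T_s\le\delta_s\le\max T_s,\tag{2}
$$
$$
\psi_s-\psi_{s+1}/R^2-a'\delta_s-a\xi_s+aa'\ge0\qquad\text{for all }a\in T_s,\ a'\in\{a+1,\ a^-+\tfrac12\}.\tag{3}
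$$
There are at most $J(2B+2)\le3JB$ inequalities.

**Lemma 7.** *(i) For every $\theta\in\Theta$ there is a solution with $(\varphi_0,\psi_0)=(\theta,\theta^2)$ and all coordinates in $[0,B^2]$.*

*(ii) Every solution satisfies*
$$
\psi_0-\varphi_0^2\ge\tfrac14R^{-J}\operatorname{dist}(\varphi_0,\Theta).
$$
*In particular, $(\theta,\theta^2)$ extends to a solution if and only if $\theta\in\Theta$.*

*(iii) If every inequality is violated by at most $\eta$, and $|\varphi_s|\le2B^2$ for all $s$, then the bound in (ii) holds with $4B^2\eta$ subtracted from its right side.*

*Proof.* Let $e_s=\psi_s-\varphi_s^2$. Since $\delta_s\xi_s=\varphi_s^2-\varphi_{s+1}^2/R^2$, the left side of (3) equals
$$
e_s-e_{s+1}/R^2+(\delta_s-a)(\xi_s-a').\tag{4}
$$

(i) Let $\theta$ have digits $a_s$, and take $\varphi_s=\sum_{r\ge s}a_rR^{s-r}\in[0,B]$ and $\psi_s=\varphi_s^2$. Then $e_s=0$, $\delta_s=a_s$ and $\xi_s\in[a_s,a_s+\frac12]$, so (2) holds. If $a_s>a$, then $\xi_s\ge a+1\ge a'$. If $a_s<a$, then $\xi_s\le a^-+\frac12\le a'$. In all cases (4) is nonnegative.

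(ii) We claim that
$$
e_s-e_{s+1}/R^2\ge\tfrac14\operatorname{dist}(\delta_s,T_s).\tag{5}
$$
If $\delta_s\in T_s$, use (4) with $a=\delta_s$. Otherwise, by (2), $\delta_s$ lies strictly between consecutive elements $p<q$ of $T_s$.

- If $\xi_s\le p+\frac34$, take $(a,a')=(p,p+1)$. The product in (4) is at most $-(\delta_s-p)/4$.
- If $\xi_s>p+\frac34$, take $(a,a')=(q,p+\frac12)$. The product in (4) is at most $-(q-\delta_s)/4$.

This proves (5). Multiplying by $R^{-2s}$ and summing over $s$ gives
$$
e_0\ge\frac14\sum_sR^{-2s}\operatorname{dist}(\delta_s,T_s)\ge\frac14R^{-J}\operatorname{dist}(\varphi_0,\Theta),
$$
where the last step uses $\varphi_0=\sum_sR^{-s}\delta_s$.

(iii) If $\delta_s$ satisfies (2), then (5) holds with error $\eta$. Otherwise $\delta_s$ is within $\eta$ of an extreme element $a$ of $T_s$. Take $a'=a+1$, so that $|\xi_s-a'|\le\frac94B^2+B\le\frac{11}4B^2$. By (4), inequality (5) then holds with error at most
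$$
\eta+\tfrac{11}4B^2\eta+\tfrac14\eta\le\tfrac{13}4B^2\eta .
$$
Now sum as before, using $\sum_sR^{-2s}\le64/63$. ∎

### A.3 Subspace designs

The next lemma is the Wronskian argument of Guruswami & Kopparty (2016), over the reals.

**Lemma 8.** *Let $W$ be a space of real polynomials of degree less than $\nu$, with $\dim W\le t\le\nu/4$. There are at most $4t$ points at which some nonzero member of $W$ vanishes to order at least $\nu/2$.*

*Proof.* We may assume $W\ne\{0\}$. The Wronskian of a basis of $W$ is a nonzero polynomial of degree at most $t\nu$. A change of basis multiplies it by a nonzero constant. If a nonzero $f\in W$ vanishes to order at least $\nu/2$ at a point, choose a basis containing $f$. The first $t-1$ derivatives of $f$ vanish there to order at least $\nu/2-t+1\ge\nu/4$, and hence so does the Wronskian. Counting its zeros gives the claim. ∎

## B Proofs

We fix
$$
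K=\Big\lfloor\frac{k+2}4\Big\rfloor,\qquad I=\max\Big\{1,\Big\lfloor\frac{n-k}4\Big\rfloor\Big\},
$$
and let $B_0$ be the largest power of two not exceeding $m/(4k)$. Our standing assumptions give
$$
\frac k5\le K\le\frac k2,\qquad 4K-2\le k,\qquad \frac n{14}\le I\le\frac{n-k}2,\qquad B_0\ge2,\qquad \frac mk<8B_0\le B_0^4 .
$$

Let $1\le J\le K$, and let $B$ be a power of two with $2\le B\le B_0$. The system (2)–(3) then has at most $3m/8$ inequalities. An *address* is a tuple $\iota=(i,j,s,l)$ with $1\le i\le I$, $1\le j\le K$, $0\le s<J$ and $1\le l\le\log_2B$. There are
$$
M=IKJ\log_2B
$$
addresses. In Sections B.1 and B.2 we take $J=K$ and $B=B_0$, so that $M\ge d/1400$.

A vector $\sigma\in\{\pm1\}^M$ defines numbers
$$
\theta_{ij}=\sum_{s=0}^{J-1}a_{ijs}R^{-s},
$$
where $a_{ijs}\in\{0,\dots,B-1\}$ has its $l$-th binary digit equal to $1$ exactly when $\sigma_{(i,j,s,l)}=+1$.

For $\iota=(i,j,s,l)$, let $\mathcal S_\iota^+$ be the system (2)–(3) in which $T_s$ consists of the digits whose $l$-th bit is $1$, and all other digit sets are $\{0,\dots,B-1\}$. Define $\mathcal S_\iota^-$ in the same way with $l$-th bit $0$. Lemma 7 and uniqueness of digits give the following fact.

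**(★)** For any real $\theta$, the point $(\theta,\theta^2)$ extends to a solution of at most one of $\mathcal S_\iota^+$ and $\mathcal S_\iota^-$. For $\theta=\theta_{ij}$ it extends to a solution of $\mathcal S_\iota^{\sigma_\iota}$.

### B.1 Pseudo-dimension

*Proof of the upper bound in Theorem 1.* Fix an instance $\pi$ and a threshold $r$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, $Py$ is optimal in $\operatorname{range}P$ if and only if there are a set $S$ of at most $k$ constraints and a vector $\lambda\in\mathbb R^S$ such that
$$
APy\le b,\qquad A_SPy\ge b_S,\qquad\lambda\ge0,\qquad P^\top QPy+P^\top A_S^\top\lambda=P^\top c .
$$
Taking the inner product of the last equation with $y$ shows that the objective value is then $\frac12(\langle c,Py\rangle+\langle b_S,\lambda\rangle)$. Hence $u(P,\pi)\ge r$ if and only if, for some $S$, these conditions can be met together with
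$$
\langle c,Py\rangle+\langle b_S,\lambda\rangle\ge2r .
$$

For fixed $S$ this is a linear system in $(y,\lambda)$. Written with inequalities only, its augmented matrix has at most $m+4k+1\le2m$ rows and at most $3k$ columns. Its entries are polynomials of degree at most two in $P$. It therefore has at most $\binom{2m+3k}{3k}\le(em/k)^{3k}$ minors, each of degree at most $6k$.

There are at most $(em/k)^k$ choices of $S$. By Lemma 6, the event $u(P,\pi)\ge r$ is determined by the signs of at most $\Lambda=(em/k)^{4k}$ polynomials of degree at most $6k$ in $nk$ variables.

Suppose that $\rho nk$ instances are shattered, with $\rho\ge4$. Theorem 4 gives $2^\rho\le48ek\Lambda\rho$. Since $\rho\le2^{\rho/2}$, we obtain
$$
\rho\le2\log_2(48ek\Lambda)\le Ck\log_2(m/k).\qquad∎
$$

*Proof of the lower bound in Theorem 1.* Among the $n$ coordinates, name $K$ of them $g_1,\dots,g_K$, another $2J-2$ of them $w$, and another $2I$ of them $\alpha_1,\beta_1,\dots,\alpha_I,\beta_I$. Let $V_\sigma$ be the subspace in which $g$ and $w$ are free,
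$$
\alpha_i=\sum_j\theta_{ij}g_j,\qquad\beta_i=\sum_j\theta_{ij}^2g_j,
$$
and all remaining coordinates vanish. Its dimension is $K+2J-2\le k$.

For $\iota=(i,j,s,l)$ let $\pi_\iota$ be the linear program which maximizes $g_j$ subject to the following constraints:

- $g_j\le1$;
- $g_{j'}\le0$ and $-g_{j'}\le0$ for all $j'\ne j$;
- the system $\mathcal S_\iota^+$, with $(\varphi_0,\psi_0)=(\alpha_i,\beta_i)$, with $w$ as its other variables, and with every constant term multiplied by $g_j$.

There are at most $k+3m/8\le m/2$ constraints, and we pad with trivial ones. The origin is feasible and the optimum is at most $1$.

All constraints except the first are homogeneous. So $u(V_\sigma,\pi_\iota)$ equals $1$ if $V_\sigma$ contains a feasible point with $g_j=1$, and equals $0$ otherwise. Such a point has $(\alpha_i,\beta_i)=(\theta_{ij},\theta_{ij}^2)$, and $w$ is unrestricted in $V_\sigma$. By (★), the value is $1$ if $\sigma_\iota=+1$ and $0$ if $\sigma_\iota=-1$. Thus the $M$ instances are $\frac12$-shattered. ∎

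Multiplying (2) and (3) by $2R^2$ makes their coefficients integers of absolute value at most $32B^4$. This justifies comment 3 after Theorem 1, whose last sentence corresponds to $B=2$.

### B.2 Excess loss

The excess loss of method (1) is at most $1/N$ plus twice the largest deviation between empirical and true means over $\mathcal U$. Part (i) of Theorem 2 therefore follows from Theorems 1 and 5. The rest of this section proves parts (ii) and (iii).

A *test* consists of a subspace $F\subseteq\mathbb R^n$, a linear form $\tau$, and a possibly empty system $Gx\le0$ of at most $3m/8$ inequalities. A subspace $V$ *passes* the test if some $x\in V\cap F$ has $\tau(x)=1$ and $Gx\le0$. The codimension of $F$ may exceed $m$, so we impose membership in $F$ through random equations.

**Lemma 9.** *For every test there is a random linear instance $\pi$ with the following property. For each fixed $V$ of dimension at most $2k$, almost surely $u(V,\pi)=1$ if $V$ passes the test, and $u(V,\pi)=0$ if it does not.*

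*Proof.* Let $\Gamma$ have $2k$ independent rows, each a standard Gaussian vector in $F^\perp$. The instance maximizes $\tau(x)$ subject to $\tau(x)\le1$, $Gx\le0$ and $\Gamma x=0$. It has at most $1+3m/8+4k\le m$ inequalities.

Intersect $V$ with the kernels of the rows of $\Gamma$, one at a time. The intersection always contains $V\cap F$. As long as it is larger than $V\cap F$, the next row almost surely lowers its dimension. Hence $V\cap\ker\Gamma=V\cap F$ almost surely, and the claim follows by homogeneity. ∎

A distribution on tests thus defines a distribution $\mathcal D$ on linear instances for which $U_{\mathcal D}(V)$ is the probability that $V$ passes, whenever $\dim V\le2k$.

**Coordinates.** Write $x=(g,h,w,z)$ with $g,h\in\mathbb R^K$, $w\in\mathbb R^{k-2K}$ and $z\in\mathbb R^\nu$, where $\nu=n-k$. We regard $z$ as a polynomial of degree less than $\nu$ in a variable $X$. For $1\le j\le K$ define
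$$
E_j=\{(X-j)^{\nu-2I}f(X):\ \deg f<2I\},
$$
$$
F_j=\{x:\ z\in E_j\ \text{ and }\ g_{j'}=h_{j'}=0\text{ for all }j'\ne j\}.
$$
On $E_j$ we denote the $2I$ coefficients of $f$ by $\alpha_{ij},\beta_{ij}$, $1\le i\le I$. We extend them arbitrarily to linear forms in $z$. Finally, let $V_0$ be the subspace of all vectors $(0,0,w,0)$.

**Five types of tests.** In types 3, 4 and 5 the pair $(i,j)$ is drawn uniformly. Only type 5 has inequalities.

1. Draw a standard Gaussian vector $\zeta\in\mathbb R^{2K}$. The test asks for a point with $(g,h)=\zeta$. Formally, $F=\{x:(g,h)\in\mathbb R\zeta\}$ and $\tau(x)=\langle\zeta,(g,h)\rangle/\|\zeta\|^2$.

2. Draw a standard Gaussian vector $\omega\in V_0$. The test asks for the point $\omega$. Formally, $F=\mathbb R\omega$ and $\tau(x)=\langle\omega,x\rangle/\|\omega\|^2$. If $V_0=\{0\}$, use type 1 instead.

3. Take $F=\{x\in F_j:\ g_j=0,\ \alpha_{ij}=0\}$ and $\tau=h_j$.

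4. Draw a standard Gaussian number $\lambda$. Take $\tau=g_j$ and
$$
F=\{x\in F_j:\ h_j+\alpha_{ij}=\lambda g_j,\ \ \beta_{ij}=\lambda\alpha_{ij}\}.
$$

5. Complete $(i,j)$ to a uniform address $\iota$, and draw a sign $\epsilon$. Take $F=\{x\in F_j:h_j=0\}$ and $\tau=g_j$. The inequalities are those of $\mathcal S_\iota^\epsilon$, with $(\varphi_0,\psi_0)=(\alpha_{ij},\beta_{ij})$ and with constant terms multiplied by $g_j$. The other $2K-2\le k-2K$ variables of the system are coordinates of $w$.

For $\sigma\in\{\pm1\}^M$ and $\gamma\in[0,1]$, let $\mathcal D_{\sigma,\gamma}$ choose each type with probability $1/5$. In type 5 it takes $\epsilon=\sigma_\iota$ with probability $(1+\gamma)/2$.

Let $U_0$ be the expected value for $\gamma=0$, which does not depend on $\sigma$. Let $f_\iota(V)\in\{-1,0,1\}$ be the indicator that $V$ passes the test $(\iota,+)$, minus the indicator that it passes $(\iota,-)$. For $\dim V\le2k$ we have
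$$
U_{\mathcal D_{\sigma,\gamma}}(V)=U_0(V)+\frac{\gamma}{10M}\sum_\iota\sigma_\iota f_\iota(V).\tag{6}
$$

**Lemma 10.** *For every $\sigma$ there is a $k$-dimensional subspace $V^\sigma$ such that $U_{\mathcal D_{\sigma,\gamma}}(V^\sigma)\ge(9+\gamma)/10$ for all $\gamma\in[0,1]$.*

*Proof.* For each $j$ define $p_j,q_j\in F_j$, both with $w=0$, by
$$
p_j:\quad(g_j,h_j)=(1,0),\quad(\alpha_{ij},\beta_{ij})=(\theta_{ij},\theta_{ij}^2)\ \text{ for all }i,
$$
$$
q_j:\quad(g_j,h_j)=(0,1),\quad(\alpha_{ij},\beta_{ij})=(0,\theta_{ij})\ \text{ for all }i.
$$
Let $V^\sigma$ be spanned by $V_0$ and these $2K$ vectors. It passes all tests of types 1 and 2. It passes type 3 with the point $q_j$, and type 4 with the point $p_j+(\lambda-\theta_{ij})q_j$. By (★), it passes the test $(\iota,\sigma_\iota)$ with a point of $p_j+V_0$. Its value is therefore at least $\frac45+\frac15\cdot\frac{1+\gamma}2$. ∎

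The next proposition is the main step. It shows that, apart from the effect of the spare columns, a subspace cannot profit from passing the tests for both values of a bit.

**Proposition 11.** *If $t$ is an integer with $0\le t\le k/120$ and $\dim V\le k+t$, then*
$$
U_0(V)\le\frac9{10}+\frac{2t}k .
$$

*Proof.* If the projection of $V$ to the coordinates $(g,h)$ is not onto, then $V$ almost surely fails type 1. If $V_0\not\subseteq V$, then it almost surely fails type 2. In either case $U_0(V)\le4/5$.

We may therefore assume that the projection is onto and that $V_0\subseteq V$. The kernel of the projection has dimension at most $k+t-2K$ and contains $V_0$. So it equals
$$
V_0\oplus\{(0,0,0,z):z\in W\}
$$
for a space $W$ of polynomials with $\dim W\le t$.

Call $j$ *bad* if $W\cap E_j\ne\{0\}$. There are at most $4t$ bad indices. This is clear for $t=0$. For $t\ge1$ we have $\nu\ge k\ge120t$ and $2I\le\nu/2$, so it follows from Lemma 8.

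Fix a pair $(i,j)$, and let $\chi_3,\chi_4,\chi_5$ be the probabilities of passing types 3, 4 and 5, conditionally on this pair and with $\gamma=0$. We claim that
$$
\chi_3+\chi_4+\chi_5\le\tfrac52\qquad\text{if $j$ is not bad.}\tag{7}
$$
This is clear if $\chi_3=0$ or $\chi_4=0$, so assume that both are positive.

Since $j$ is not bad, every point of $V\cap F_j$ with $g_j=h_j=0$ has $z=0$. Hence $z$ is a linear function of $(g_j,h_j)$ on $V\cap F_j$. Since $V$ passes type 3, the coefficient of $h_j$ in $\alpha_{ij}$ is zero. So there are real numbers $\theta,\mu,\mu'$ such that on $V\cap F_j$
$$
\alpha_{ij}=\theta g_j,\qquad\beta_{ij}=\mu g_j+\mu'h_j .
$$
A point passing type 4 has $g_j=1$ and $h_j=\lambda-\theta$, and therefore
$$
\mu+\mu'(\lambda-\theta)=\lambda\theta .
$$
Since $\chi_4>0$, this holds for at least two values of $\lambda$. It follows that $\mu'=\theta$ and $\mu=\theta^2$.

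Consequently every point of $V\cap F_j$ with $(g_j,h_j)=(1,0)$ has $(\alpha_{ij},\beta_{ij})=(\theta,\theta^2)$. By (★), $V$ passes at most one of the two tests at each address extending $(i,j)$. Thus $\chi_5\le\frac12$, which proves (7).

For bad $j$ the sum in (7) is at most $3$. Averaging over $(i,j)$ and using $K\ge k/5$ gives
$$
U_0(V)\le\frac25+\frac15\Big(\frac52+\frac12\cdot\frac{4t}K\Big)\le\frac9{10}+\frac{2t}k .\qquad∎
$$

*Proof of Theorem 2 (ii).* We use the method of Assouad (1983). Draw $\sigma$ uniformly, train the algorithm on $N$ instances from $\mathcal D_{\sigma,\gamma}$, and let $\hat V$ be the range of its output. By (6), Lemma 10 and Proposition 11,
$$
\mathcal E_{\mathcal D_{\sigma,\gamma}}(\hat V)\ge\frac\gamma{10}\Big(1-\frac1M\sum_\iota\sigma_\iota f_\iota(\hat V)\Big)-\frac{2t}k .\tag{8}
$$
Since $|f_\iota|\le1$, the expectation of $\sigma_\iota f_\iota(\hat V)$ is at most the largest total variation distance between the laws of the sample under two vectors $\sigma$ that differ only at $\iota$.

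Take $\gamma=\frac12\min\{1,\sqrt{M/N}\}$. For two such vectors, the laws of a single test have Kullback–Leibler divergence
$$
\frac{\gamma}{5M}\ln\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}{5M}.
$$
Passing from tests to instances does not increase the divergence. By Pinsker's inequality, the total variation distance between the samples is at most $\sqrt{2N\gamma^2/(5M)}<\frac13$.

The expectation of (8) is therefore at least $\gamma/15-2t/k$. Some fixed $\sigma$ attains at least this average, and $M\ge d/1400$. ∎

*Proof of Theorem 2 (iii).* Let $p=\min\{1,M/N\}$. Draw an instance from $\mathcal D_{\sigma,1}$ with probability $p$, and otherwise take a fixed instance with zero objective. By Lemma 10, $V^\sigma$ almost surely contains an optimal solution.

The excess loss is at least $p$ times the right side of (8) with $\gamma=1$. Samples under two vectors $\sigma$ that differ only at $\iota$ can be coupled to agree unless the address $\iota$ is drawn. That event has probability at most $Np/(5M)\le\frac15$. Averaged over $\sigma$, the expected excess loss is therefore at least
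$$
p\Big(\frac1{10}\cdot\frac45-\frac1{60}\Big)\ge\frac p{20}.\qquad∎
$$

### B.3 Conditioning

*Proof of the upper bounds in Theorem 3.* Fix a $\kappa$-conditioned instance, and rescale the variables so that $\rho=1$. The unit ball is then feasible, so $\|c\|\le1$.

Suppose that the orthogonal projections onto $V$ and $V'$ differ by at most $\Delta$ in operator norm. Let $x$ be optimal in $V$, and let $x'$ be its projection onto $V'$. Then $\|x-x'\|\le\kappa\Delta$, so $x'/(1+\kappa\Delta)$ is feasible by convexity. Therefore
$$
u(V',\pi)\ge\frac{u(V,\pi)-\kappa\Delta}{1+\kappa\Delta}\ge u(V,\pi)-2\kappa\Delta ,
$$
and the same holds with $V$ and $V'$ exchanged.

Every projection of rank at most $k$ has the form $ZZ^\top$ with $Z\in\mathbb R^{n\times k}$ of operator norm at most one. By the volume bound, these projections have a $\Delta$-net of size at most $(1+4/\Delta)^{nk}$. So $\mathcal U_\kappa$ has an $\varepsilon$-net in the supremum norm of size at most $(9\kappa/\varepsilon)^{nk}$, for every $\varepsilon\in(0,1)$.

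Functions realizing different patterns on a $\frac14$-shattered set are at distance at least $\frac12$. Taking $\varepsilon=\frac18$ gives $\operatorname{fat}_{1/4}(\mathcal U_\kappa)\le nk\log_2(72\kappa)$. Theorem 5 bounds the expected excess loss by $C\sqrt{nk\log_2(\kappa)/N}$. Combining these estimates with Theorems 1 and 2 (i) gives both upper bounds. ∎

*Proof of the lower bound in Theorem 3.* Let $L=\lfloor\frac1{36}\log_2\kappa\rfloor\ge1$, and choose
$$
B=\min\{2^L,B_0\},\qquad J=\min\{K,\lfloor L/\log_2B\rfloor\}.
$$
Then
$$
\tfrac12\min\{L,K\log_2B_0\}\le J\log_2B\le L,
$$
and so $M\ge d_\kappa/C$.

Use the subspaces $V_\sigma$ and the instances $\pi_\iota$ of Section B.1 with these values of $B$ and $J$. Relax every homogeneous inequality by
$$
\eta=\frac{R^{-2J}}{32kB^2},
$$
and add the $2n$ constraints $\|x\|_\infty\le B^2$. There are at most $m/2+2n\le m$ constraints in total.

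The relaxed rows have Euclidean norm at most $3B^2$. The feasible region therefore contains the ball of radius $\eta/(3B^2)$, and it lies in the ball of radius $B^2\sqrt n$. Since $R\le B^3$ and $k\le n/2$, the ratio of these radii is
$$
96k\sqrt n\,B^6R^{2J}\le n^2B^{18J}\le\sqrt\kappa\cdot\sqrt\kappa .
$$
So the instances are $\kappa$-conditioned.

If $\sigma_\iota=+1$, the point supplied by Lemma 7 (i) is still feasible, and the value is $1$.

Let $\sigma_\iota=-1$, and suppose that $V_\sigma$ contains a feasible point with $g_j\ge\frac12$. Divide this point by $g_j$. The result has coordinates bounded by $2B^2$, violates each inequality of $\mathcal S_\iota^+$ by at most $2\eta$, and has $|g_{j'}|\le2\eta$ for $j'\ne j$. Writing $\theta=\theta_{ij}$, we obtain
$$
|\alpha_i-\theta|\le kB\eta,\qquad|\beta_i-\theta^2|\le kB^2\eta,\qquad\beta_i-\alpha_i^2\le3kB^2\eta .
$$

Let $\Theta$ be the set associated with $\mathcal S_\iota^+$. The number $\theta$ is not in $\Theta$, and both $\theta$ and the members of $\Theta$ are integer multiples of $R^{1-J}$. Hence
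$$
\operatorname{dist}(\alpha_i,\Theta)\ge R^{1-J}-kB\eta\ge R^{-J}.
$$
Lemma 7 (iii) now gives
$$
\tfrac14R^{-2J}\le3kB^2\eta+8B^2\eta\le7kB^2\eta=\tfrac7{32}R^{-2J},
$$
which is a contradiction.

The value is therefore at most $\frac12$ when $\sigma_\iota=-1$. The $M$ instances are $\frac14$-shattered with thresholds $\frac34$. ∎
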